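# Chance Constraints on Unmeasured States from Input-Output Data: Finite-Data Guarantees, and Polynomial Rates for Infinitely Divisible Noise under Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control from input-output data must tighten constraints on states that are never measured. The D2PC framework of Balim et al. does so with Gaussian quantiles and an asymptotic confidence ellipsoid. It leaves finite-data guarantees and non-Gaussian noise open. We address both for linear systems with linear tube controllers. We assume i.i.d. zero-mean noise with a known fourth-moment bound and a stable or pre-stabilized experiment. The dynamics must be stably identifiable from the impulse response, and the noise covariances identifiable from the output spectrum. From one sufficiently long trajectory, of length $T$, we construct a confidence band for the stationary closed-loop distribution of each constrained variable. The band is valid for every such noise law and yields safe constraint tightenings at all times.

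Our main result concerns accuracy. Suppose that the noise is infinitely divisible and that every noise direction has an infinite closed-loop impulse response to the constrained variable. Then the estimation error is $O(T^{-cg^2}\log T)$, where $g>0$ is an explicit gain index. The bound is uniform over these laws and requires no smoothness. If the noise coordinates are independent, the distribution-free band itself shrinks at this rate. In a scalar example, the order $g^2$ of the exponent is optimal, the rate is at best logarithmic without feedback, and consistency can fail without infinite divisibility.

**Keywords:** stochastic MPC; data-driven control; output feedback; deconvolution; identification for control

## 1 Introduction

Stochastic model predictive control (MPC) enforces a chance constraint by backing off from it by a quantile of the closed-loop error [2]. If the state is measured, this quantile can be read from data. With noisy output measurements, neither the constrained state nor the disturbances are ever observed. The D2PC framework of Balim, Carron, Zeilinger and Köhler [1] therefore assumes Gaussian noise, so that covariances determine every quantile. It also treats an asymptotic confidence ellipsoid as valid for finite data. Its authors identify the removal of these two simplifications as an open issue. Two lines of work bear on it.

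**Non-Gaussian noise in predictive control:** Tightenings based on variances [3] or sub-Gaussian bounds [4] cover many noise laws, but in general they do not approach the true quantile as data accumulate. Conformal tightenings avoid this conservatism. Under output feedback, however, they require samples of the process and measurement noise, and removing this requirement is left open in [5, Remark 3]. The state sets in [6] combine output data with given bounds on the measurement noise. The finite-sample bounds in [7] concern regression parameters rather than the law of a hidden state.

**Deconvolution:** Recovering a distribution from noisy observations is ill-posed. For Gaussian errors, the optimal rates over the usual smoothness classes are logarithmic, even if the error law is known [8]. Polynomial rates are available when the characteristic function of the error decays slowly [9, 12], or when the signal is assumed to be as smooth as the error [10]. Repeated measurements can identify an unknown error law [11], but without decay assumptions the rates are again logarithmic [13].

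These results suggest that accurate tightening without a parametric noise model takes exponentially long experiments. We show that feedback can prevent this. The noise that hides the fine structure of the state also passes through the controller and smooths the state. For infinitely divisible noise, one function controls both effects, whatever the law. This class contains the Gaussian, Laplace, Student and compound Poisson laws, their independent sums, and all noise obtained by integrating a Lévy process over a sampling interval [16].

*Contribution:* Throughout, the noise is i.i.d. with zero mean and bounded fourth moment, the experiment is stable, the controllers are linear, and the identifiability conditions of Section 2 hold.

- Section 3 shows that identifiability of the noise *covariances* already gives an explicit formula for the noise *characteristic function*, wherever an observable characteristic function does not vanish. The plant may have more disturbances than sensors.
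- Section 4 derives a finite-data confidence band for the stationary closed-loop error. It is valid for every noise law above and accounts for the unknown dynamics (Theorem 1).
- Section 5 proves the main result, a polynomial rate that is uniform over infinitely divisible laws. It requires every noise direction to have an infinite closed-loop impulse response (Theorem 2).
- Section 6 turns the band into tightenings for D2PC that are safe at all times (Theorem 3).
- Section 7 proves lower bounds for a scalar loop. They match the order of the exponent and show that neither feedback nor infinite divisibility can be dropped (Theorem 4).
- Section 8 concludes.

Further related work is discussed at the end of the individual sections.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $M^\dagger$ for the Moore-Penrose inverse, and $\mathrm i$ for the imaginary unit. Transposes are never conjugated. At a point where a twice differentiable function $\varphi$ is nonzero, set
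$$V_\varphi=\frac{\nabla\varphi\,\nabla\varphi^\top}{\varphi^2}-\frac{\nabla^2\varphi}{\varphi}.$$
This is the negative Hessian of any local logarithm of $\varphi$.

## 2 Problem Setup

Consider the system
$$x_{t+1}=A(\vartheta)x_t+B(\vartheta)u_t+Ew_t,\qquad y_t=C_{\mathrm y}x_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$. As in [1], $E$ and $C_{\mathrm y}$ are known, and $A,B$ are affine in an unknown parameter $\vartheta$. This parameter lies in a known compact set $\Theta$. Let $d_t=(w_t,v_t)$ and $\phi(\xi)=\mathbb E\exp(\mathrm i\xi^\top d_t)$.

**Assumption 1 (Noise).** The vectors $d_t$ are i.i.d., with $\mathbb Ed_t=0$ and $\mathbb E\|d_t\|^4\le m^4$ for a known $m$. The coordinates of $d_t$ are partitioned into known, mutually independent blocks.

The usual partition has the two blocks $w_t$ and $v_t$. Independent coordinates correspond to scalar blocks. We identify block $b$ with its coordinate subspace and denote the projector onto it by $\Pi_b$. Let $\mathcal S$ be the space of real symmetric matrices that are block diagonal for this partition.

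Controllers have the form
$$x^{\mathrm c}_{t+1}=A_{\mathrm c}x_t^{\mathrm c}+Ly_t,\qquad u_t=Kx_t^{\mathrm c}+\nu_t,\qquad x^{\mathrm c}_0=0,\tag{2}$$
with closed-loop matrices
$$\mathcal A(\vartheta)=\begin{bmatrix}A(\vartheta)&B(\vartheta)K\\LC_{\mathrm y}&A_{\mathrm c}\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}E&0\\0&L\end{bmatrix}.$$

The data $(y_t,u_t,\nu_t)_{t=0}^T$ are recorded under a fixed controller for which $\mathcal A$ is Schur stable on $\Theta$. For stable plants this may be the zero controller. The initial state satisfies $\mathbb E\|x_0\|^4\le m^4$. The entries of $\nu_t$ are independent symmetric signs, independent of $x_0$ and the noise. Let $\Upsilon_k(\vartheta)$ be the impulse response from $\nu$ to $y$ in this experiment, and let $\Upsilon=(\Upsilon_1,\dots,\Upsilon_{k_0})$ for a fixed $k_0$. Let $G(z)=[C_{\mathrm y}(zI-A(\vartheta))^{-1}E,\ I]$.

**Assumption 2 (Identifiability).**

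a) There is a known $c_\Upsilon$ with $\|\vartheta'-\vartheta''\|\le c_\Upsilon\|\Upsilon(\vartheta')-\Upsilon(\vartheta'')\|$ for all $\vartheta',\vartheta''\in\Theta$.

b) For each parameter in $\Theta$, the map $\Sigma\mapsto G(z)\Sigma G(1/z)^\top$ is injective on $\mathcal S$.

**Remark 1 (Scope).** Condition a) holds if $\Upsilon$ is injective on $\Theta$ and its Jacobian has full column rank there. Condition b) says that the output spectrum determines the noise covariance, which the Gaussian model also needs.

For the blocks $w_t,v_t$, write $\Sigma=\mathrm{diag}(Q,R)$ and $G=[G_{\mathrm w},I]$. Suppose that $A$ is invertible and $G(z)\Sigma G(1/z)^\top\equiv0$. Letting $z\to\infty$ gives $R=0$. Hence b) holds whenever $G_{\mathrm w}$ has full column rank as a rational matrix, whatever its zeros.

Full column rank is not necessary. Take $G_{\mathrm w}=[1,\ z^2+z]/\det(zI-A)$ with $n=3$. The remaining identity is
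$$Q_{11}+Q_{12}(z^2+z+z^{-1}+z^{-2})+Q_{22}(z+2+z^{-1})\equiv0,$$
which forces $Q=0$. Here one sensor suffices for two dependent disturbances.

After the experiment, a tube controller (2) and a sequence $\nu$ are chosen from the data. They must satisfy
$$\Pr\left(h_j^\top\begin{bmatrix}x_t\\u_t\end{bmatrix}\le1\right)\ge p_j,\qquad t\in\mathbb N,\tag{3}$$
for finitely many $j$, with $p_j\in(0,1)$. We drop the index $j$ until Section 6. The stationary error in the constrained variable is
$$Z=\sum_{k\ge0}a_k^\top d_{-k-1},\qquad a_k^\top=h^\top\mathrm{diag}(I,K)\,\mathcal A(\vartheta)^k\mathcal B.\tag{4}$$
Our objective is to estimate its distribution function $F$. We call a function $\hat F$ an *$\epsilon$-band* for $F$ if
$$F(x-\epsilon)-\epsilon\le\hat F(x)\le F(x+\epsilon)+\epsilon\qquad\text{for all }x\in\mathbb R.\tag{5}$$
This is closeness in the Lévy metric, and it controls all quantiles at once.

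The symbols $C,c>0$ denote constants that may change from line to line. They depend only on the prior information: the model structure, $\Theta$, $m$, $k_0$, $c_\Upsilon$, the experiment's controller, the $h_j$, and the controller bounds $\beta,\lambda$ of Section 4. Beyond $m$, they never depend on the noise law.

## 3 Noise Identification

In this section $\vartheta$ is treated as known. We express $\phi$ through the law of finitely many inputs and outputs.

Define coefficient matrices by
$$\sum_{k=0}^n\chi_kz^{-k}=z^{-n}\det(zI-A),\qquad \sum_{k=1}^nN_kz^{-k}=z^{-n}C_{\mathrm y}\,\mathrm{adj}(zI-A)B,$$
$$\Gamma(z)=\sum_{k=0}^n\Gamma_kz^{-k}=z^{-n}\det(zI-A)\,G(z).$$
They are polynomials in $\vartheta$. By the Cayley-Hamilton theorem, every trajectory of (1) satisfies
$$r_t:=\sum_{k=0}^n\chi_ky_{t-k}-\sum_{k=1}^nN_ku_{t-k}=\sum_{k=0}^n\Gamma_kd_{t-k},\qquad t\ge n,$$
regardless of how the input is generated. Stack these residuals as
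$$\mathbf r_t=(r_{t-n},\dots,r_{t+2n})=\sum_{|k|\le2n}M_kd_{t+k}.\tag{6}$$
The block row of $M_k$ with index $l\in\{-n,\dots,2n\}$ is $\Gamma_{l-k}$, taken as zero unless $0\le l-k\le n$. Define linear maps on $\mathcal S$ and $\mathcal S^{2n+1}$ by
$$\mathcal T_0\Sigma=\sum_{|k|\le2n}M_k\Sigma M_k^\top,\qquad \mathcal T_1(\Sigma_{-n},\dots,\Sigma_n)=\sum_{|k|\le n}M_k\Sigma_kM_k^\top.$$
The next lemma shows that if a constant covariance is identifiable, then so is a change of covariance that lasts for finitely many steps.

**Lemma 1.** Under Assumption 2b), $\mathcal T_0$ and $\mathcal T_1$ are injective, and $M_0$ is injective on each block.

*Proof.* The blocks of $\mathcal T_0\Sigma$ include all Laurent coefficients of $\Gamma(z)\Sigma\Gamma(1/z)^\top$. Hence $\mathcal T_0$ is injective.

Let $\rho(z)=[z^{-l}I]_{l=-n}^{2n}$, a block row. Then $\rho(z)M_k=z^{-k}\Gamma(z)$ for $|k|\le n$. Suppose that $\mathcal T_1(\Sigma_{-n},\dots,\Sigma_n)=0$. Multiplying by $\rho(z)$ and $\rho(\omega/z)^\top$ gives
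$$\Gamma(z)\Big(\sum_{|k|\le n}\omega^{-k}\Sigma_k\Big)\Gamma(\omega/z)^\top=0\qquad\text{for all }z\ne0,\ \omega>0.$$
Consider the linear map from $\Sigma\in\mathcal S$ to the Laurent coefficients of $\Gamma(z)\Sigma\Gamma(\omega/z)^\top$. It is continuous in $\omega$ and injective at $\omega=1$, hence injective near $\omega=1$. Thus $\sum_k\omega^{-k}\Sigma_k$ vanishes on an interval, and every $\Sigma_k$ is zero.

Finally, let $x$ lie in a block and satisfy $M_0x=0$. The tuple with $\Sigma_0=xx^\top$ and all other entries zero is in the kernel of $\mathcal T_1$, so $x=0$. ∎

Let $\mathcal L_0=\mathcal T_0^\dagger$, and let $\mathcal L_1$ be the $k=0$ component of $\mathcal T_1^\dagger$. Extend both to complex matrices by linearity. Set $J=\sum_b(\Pi_bM_0^\top)^\dagger$. For $\xi$ in block $b$, we have $\Pi_bM_0^\top J\xi=\xi$, and $J\xi$ lies in the range of $M_0$.

The injective maps in Lemma 1 are polynomial in $\vartheta$, so their smallest singular values are bounded below on $\Theta$. Therefore $\mathcal L_0,\mathcal L_1,J$ are bounded and Lipschitz on $\Theta$.

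Let $\Phi(f)=\mathbb E\exp(\mathrm if^\top\mathbf r_t)$ and
$$W(f)=\mathcal L_0V_\Phi(0)+\mathcal L_1\big(V_\Phi(f)-V_\Phi(0)\big).\tag{7}$$

**Proposition 1.** Let Assumptions 1 and 2b) hold. Suppose that $\xi$ lies in a block and that $\Phi(\theta J\xi)\ne0$ for all $\theta\in[0,1]$. Then $\phi(\xi)=\exp(-\psi(\xi))$, where
$$\psi(\xi)=\int_0^1(1-\theta)\,\xi^\top W(\theta J\xi)\,\xi\,d\theta.\tag{8}$$

*Proof.* By (6), $\Phi(f)=\prod_k\phi(M_k^\top f)$. Wherever $\Phi(f)\neq0$, it follows that
$$V_\Phi(f)=\sum_{|k|\le2n}M_kV_\phi(M_k^\top f)M_k^\top.$$
By independence, $V_\phi$ is block diagonal, and its block $b$ depends only on block $b$ of its argument. At $f=0$ we obtain $\mathcal L_0V_\Phi(0)=V_\phi(0)=\mathrm{Cov}(d_t)$.

The vector $f=\theta J\xi$ is supported on the block rows $0,\dots,n$. Hence $M_k^\top f=0$ for $|k|>n$, and
$$V_\Phi(f)-V_\Phi(0)=\mathcal T_1\Big(\big(V_\phi(M_k^\top f)-V_\phi(0)\big)_{|k|\le n}\Big).$$
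Lemma 1 gives $W(f)=V_\phi(M_0^\top f)$. Since $\Pi_bM_0^\top f=\theta\xi$, we have $\phi(\theta\xi)\ne0$ and $\xi^\top W(f)\xi=\xi^\top V_\phi(\theta\xi)\xi$.

The continuous logarithm of $\theta\mapsto\phi(\theta\xi)$ vanishes at zero. So does its derivative, because $\mathbb Ed_t=0$. Taylor's formula now gives (8). ∎

*Discussion:* The use of second derivatives of log-characteristic functions to separate independent sources is due to Székely and Rao [14] and Bonhomme and Robin [15], extending Kotlarski [11]. It requires a rank condition on the mixing matrices. Lemma 1 obtains the condition needed here from ordinary covariance identifiability. This cannot be weakened if the noise law is to be recovered: when Assumption 2b) fails, two different Gaussian laws generate the same residual process.

## 4 Uncertainty Quantification

We now apply (8) to data and bound the resulting error. Set $\tau=T^{-1/20}$.

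### 4.1 Parameters and Residuals

Let $\hat\Upsilon_k=(T-k+1)^{-1}\sum_{t=0}^{T-k}y_{t+k}\nu_t^\top$. Choose any $\hat\vartheta\in\Theta$ with
$$\|\Upsilon(\hat\vartheta)-\hat\Upsilon\|\le\tau^8,\tag{9}$$
and let $\Theta_\delta$ be the ball of radius $\tau^7$ around $\hat\vartheta$. A hat on a model quantity denotes its value at $\hat\vartheta$. In particular, $\hat{\mathbf r}_t$ is computed from the data with the coefficients $\hat\chi_k,\hat N_k$. Define
$$\hat\Phi(f)=\frac1{T-4n+1}\sum_{t=2n}^{T-2n}\exp(\mathrm if^\top\hat{\mathbf r}_t).$$

Fix $\beta\ge1$ and $\lambda\in(0,1)$ in advance. A tube controller is *admissible* if $\|K\|,\|L\|\le\beta$ and $\|\mathcal A(\vartheta')^k\|\le\beta\lambda^k$ for all $k$ and all $\vartheta'\in\Theta_\delta$. It may be designed from the same data. There is a constant $\bar a\ge1$ such that $\|a_k\|\le\bar a\lambda^k$ for every admissible controller and every parameter in $\Theta_\delta$.

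**Lemma 2.** Under Assumptions 1 and 2, there is an event $\mathcal E$ of probability at least $1-C\tau$ on which (9) has a solution. On $\mathcal E$, every solution satisfies $\|\hat\vartheta-\vartheta\|\le C\tau^8$ and
$$\|(\nabla^l\hat\Phi)(\hat J\xi)-(\nabla^l\Phi)(J\xi)\|\le C\tau^6,\qquad l=0,1,2,\quad\|\xi\|\le\bar a/\tau.\tag{10}$$

The proof is in Appendix A. Given a confidence level $\delta\in(0,1)$, we assume from now on that $T\ge T_0:=C_0(1-\delta)^{-20}$. The constant $C_0$ is chosen so that $\Pr(\mathcal E)\ge\delta$ and so that $\tau$ is small compared with the finitely many constants below.

### 4.2 Confidence Band

Call a vector $\xi$ in a block *resolved* if $|\hat\Phi(\theta\hat J\xi)|\ge2\tau$ for all $\theta\in[0,1]$. For a resolved vector, define $\hat\psi(\xi)$ by (7) and (8), using $\hat\Phi,\hat J,\hat{\mathcal L}_0,\hat{\mathcal L}_1$.

The characteristic function of $Z$ is $\phi_Z(s)=\prod_{b,k}\phi(s\Pi_ba_k)$. We estimate the factors that are resolved:
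$$\mathcal K(s)=\{(b,k):s\Pi_b\hat a_k\text{ is resolved}\},\qquad \hat P(s)=\exp\Big(-\sum_{(b,k)\in\mathcal K(s)}\hat\psi(s\Pi_b\hat a_k)\Big).$$
The set $\mathcal K(s)$ shrinks as $s\geq0$ grows, and it contains all pairs for small $s$. For a bandwidth $\Omega\in[1,1/\tau]$, let $S$ be the supremum of those $s\le\Omega$ for which it contains all pairs. Define
$$\hat F(x)=\frac12-\frac1\pi\int_0^S\mathrm{Im}\big[e^{-\mathrm isx}\hat P(s)\big]\Big(1-\frac s\Omega\Big)\frac{ds}s,\qquad \hat\epsilon=\frac2{\sqrt\Omega}+\frac1\pi\int_S^\Omega|\hat P(s)|\frac{ds}s.\tag{11}$$
Below $S$, the function $\hat P$ estimates $\phi_Z$. Above $S$, its modulus estimates an upper bound on $|\phi_Z|$, since each omitted factor has modulus at most one.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $T\ge T_0$. On the event $\mathcal E$, which has probability at least $\delta$:

a) $\vartheta\in\Theta_\delta$ and $\hat{\mathcal L}_0V_{\hat\Phi}(0)+\tau^5I\succeq\mathrm{Cov}(d_t)$.

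b) $\hat F$ is an $\hat\epsilon$-band for $F$, simultaneously for all admissible controllers, all constraints and all $\Omega\in[1,1/\tau]$.

*Proof.* Lemma 2 gives $\|\hat\vartheta-\vartheta\|\le\tau^7$ and $\|\hat{\mathcal L}_0V_{\hat\Phi}(0)-\mathcal L_0V_\Phi(0)\|\le C\tau^6\le\tau^5$. This proves a). We prove b) in three steps.

*Single factors:* Let $\xi$ lie in a block, with $\|\xi\|\le\bar a/\tau$. By (10),
$$\min_{\theta\in[0,1]}|\Phi(\theta J\xi)|\ \begin{cases}\ge\tau&\text{if }\xi\text{ is resolved},\\<3\tau&\text{otherwise}.\end{cases}\tag{12}$$
For resolved $\xi$, Proposition 1 therefore applies. The first two derivatives of $\Phi$ are bounded by $C$, and both $|\Phi|$ and $|\hat\Phi|$ are at least $\tau$ at the points involved. Hence
$$\|V_{\hat\Phi}(\theta\hat J\xi)-V_\Phi(\theta J\xi)\|\le C\tau^{6-3},\qquad\|V_\Phi(\theta J\xi)\|\le C\tau^{-2}.$$
Since $\hat{\mathcal L}_0,\hat{\mathcal L}_1$ have errors at most $C\tau^8$, we obtain $|\hat\psi(\xi)-\psi(\xi)|\le C\tau^3\|\xi\|^2$.

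*Products:* Let $0\le s\le1/\tau$ and $P(s)=\prod_{(b,k)\in\mathcal K(s)}\phi(s\Pi_ba_k)$. The total error in the exponent of $\hat P(s)$ is at most $C\tau^3s^2\le1$. So $\hat P(s)$ is within $C\tau^3s^2$ of $\prod_{\mathcal K(s)}\phi(s\Pi_b\hat a_k)$.

Telescoping $\hat{\mathcal A}^k-\mathcal A^k$ gives $\sum_k\|\hat a_k-a_k\|\le C\tau^8$. The function $\phi$ is $m$-Lipschitz, and a product of numbers in the unit disc is 1-Lipschitz in each factor. Consequently,
$$|\hat P(s)-P(s)|\le C(\tau^3s^2+\tau^8s)\le C\tau^2s.\tag{13}$$
Moreover, $P=\phi_Z$ on $[0,S)$ and $|\phi_Z|\le|P|$ everywhere.

*Inversion:* Let $Y$ be independent of $Z$, with the Fejér density $(1-\cos\Omega x)/(\pi\Omega x^2)$. Its characteristic function is $(1-|s|/\Omega)_+$, and each of its tails beyond $\Omega^{-1/2}$ has probability at most $\Omega^{-1/2}$. Thus the distribution function $F_{Z+Y}$ is an $\Omega^{-1/2}$-band for $F$. The inversion formula [18] reads
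$$F_{Z+Y}(x)=\frac12-\frac1\pi\int_0^\Omega\mathrm{Im}\big[e^{-\mathrm isx}\phi_Z(s)\big]\Big(1-\frac s\Omega\Big)\frac{ds}s.$$
Together with (13), it yields
$$\sup_x|\hat F(x)-F_{Z+Y}(x)|\le C\tau+\frac1\pi\int_S^\Omega|\phi_Z(s)|\frac{ds}s.\tag{14}$$
Finally, use $|\phi_Z|\le|\hat P|+C\tau^2s$ and $C\tau\le\sqrt\tau\le\Omega^{-1/2}$. ∎

*Discussion:* Part a) establishes Assumption 1 of [1] from finite data. Finding a solution of (9) is a nonconvex problem, but any candidate, such as an EM estimate, can be checked directly. Discarding frequencies at which an empirical characteristic function is small is a standard device [19]. Here the product structure also gives a computable bound on what was discarded.

If $\phi$ has no zeros, then (12) gives $S=\Omega$ on $\mathcal E$ for each fixed $\Omega$ and all large $T$. The infimum of $\hat\epsilon$ over $\Omega$ then tends to zero in probability. If $\phi$ has zeros, the band remains valid but need not shrink.

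## 5 Polynomial Rates through Feedback

This section shows that, for infinitely divisible noise, the frequencies that cannot be resolved contribute almost nothing to the closed-loop distribution.

### 5.1 Gain Index

For the true closed loop, define
$$g=\inf_x\frac{\max\{|a_k^\top x|:\ k\ge0,\ |a_k^\top x|\le1\}}{\min(1,\|x\|)}\in[0,1],\tag{15}$$
where $x$ ranges over the nonzero vectors that lie in a block. The maximum exists because $a_k\to0$. Thus, for each such $x$, there is a $k$ with
$$g\min(1,\|x\|)\le|a_k^\top x|\le1.\tag{16}$$
In words, small noise impulses reach the constrained variable with gain at least $g$, and the response to a large impulse passes through the range $[g,1]$ as it decays.

**Lemma 3.** We have $g>0$ if and only if, for every nonzero $x$ in a block, $a_k^\top x\ne0$ for infinitely many $k$.

*Proof.* If some $x$ has a finite response, then all nonzero terms of the response to a large multiple of $x$ exceed one in modulus. Hence $g=0$.

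Conversely, write the characteristic polynomial of $\mathcal A$ as $z^l\pi(z)$, with $\pi(0)\ne0$. The hypothesis implies $l':=\deg\pi\ge1$. For $k\ge l$, the sequence $a_k^\top x$ obeys the linear recurrence with polynomial $\pi$. Set $\mu_k=\max_{0\le j<l'}|a_{k+j}^\top x|$.

By hypothesis, $\mu_l$ is a norm on each block, so $\mu_l\ge\eta_1\|x\|$. Solving the recurrence backwards gives $\mu_{k+1}\ge\eta_2\mu_k$ for $k\ge l$. Here $\eta_1,\eta_2>0$ do not depend on $x$. At the first $k\ge l$ with $\mu_k\le1$, we therefore have $\mu_k\ge\min(\eta_1\|x\|,\eta_2)$. Thus $g\ge\min(\eta_1,\eta_2)$. ∎

For example, $g>0$ if $\mathcal A$ is invertible, the closed loop is observable from the constrained variable, and $E$ and $L$ have full column rank. Without feedback, the measurement noise does not reach $Z$ and $g=0$.

### 5.2 Theoretical Analysis

**Theorem 2.** Let Assumptions 1 and 2 hold, let $T\ge T_0$, and take $\Omega=1/\tau$. Suppose that the law of $d_t$ is infinitely divisible. There are constants $C,c>0$, independent of this law, such that the following holds on $\mathcal E$ for every admissible controller, with
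$$\epsilon_T=C\,T^{-cg^2}\log T.$$

a) $\hat F$ is an $\epsilon_T$-band for $F$.

b) If all blocks are scalar, then $\hat\epsilon\le\epsilon_T$.

*Proof.* We take $c\le1/40$, so that terms of order $\sqrt\tau$ are absorbed in $\epsilon_T$. If $S=\Omega$, both claims follow from Theorem 1. Assume $S<\Omega$.

*A scale function for the noise:* Each block is infinitely divisible. By the Lévy-Khintchine formula [16, Theorem 8.1], there are a matrix $\Sigma_b\succeq0$ and a Lévy measure $\Lambda_b$ on block $b$ such that, for $\xi$ in that block,
$$-\log|\phi(\xi)|=\tfrac12\xi^\top\Sigma_b\xi+\int(1-\cos\xi^\top x)\,\Lambda_b(dx).\tag{17}$$
Define
$$H(s)=\sum_b\Big(s^2\,\mathrm{tr}\,\Sigma_b+\int\min(1,s^2\|x\|^2)\,\Lambda_b(dx)\Big).$$
This function is continuous and nondecreasing. It satisfies $H(s)\le s^2\,\mathbb E\|d_t\|^2\le m^2s^2$, and $H(\varkappa s)\le\varkappa^2H(s)$ for $\varkappa\ge1$.

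*What the noise hides:* Since $1-\cos u\le2\min(1,u^2)$, (17) gives $-\log|\phi(\xi)|\le2H(\|\xi\|)$ for every $\xi$. The function $\Phi$ is a product of $4n+1$ such factors. Hence there is a constant $C_1$ with
$$-\log|\Phi(J\xi)|\le C_1H(\|\xi\|).\tag{18}$$

Let $\ell=\log(1/(3\tau))$. For $T\ge T_0$, we have $\ell\ge\max(1,\frac1{40}\log T)$. Fix $s\in(S,\Omega]$. Some vector $s\Pi_b\hat a_k$ is unresolved, so (12) and (18) give $C_1H(\bar as)>\ell$. Let $s_0$ be the smallest solution of $C_1H(2\bar as_0)=\ell$. It does not depend on $s$, and the properties of $H$ give
$$\frac1{2\bar am\sqrt{C_1}}\le s_0<\frac s2,\qquad H(s_0)\ge\frac\ell{4\bar a^2C_1}.\tag{19}$$
In particular, $\int_S^\Omega ds/s\le C\log T$. Again by (12) and (18), every vector in a block with norm at most $2s_0$ is resolved.

*What the closed loop smooths:* Apply (16) to the vector $sx$, and use $1-\cos u\ge u^2/3$ for $|u|\le1$. For every $x$ in a block,
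$$\sum_{k\geq0}\big(1-\cos(sa_k^\top x)\big)\ge\frac{g^2}3\min(1,s^2\|x\|^2).$$
Applying (16) to unit eigenvectors of $\Sigma_b$ gives $\sum_k(\Pi_ba_k)^\top\Sigma_b\Pi_ba_k\ge g^2\,\mathrm{tr}\,\Sigma_b$. Now sum (17) over the factors of $\phi_Z(s)$. All terms are nonnegative, so sums and integrals may be exchanged, and
$$-\log|\phi_Z(s)|\ge\frac{g^2}3H(s)\ge\frac{g^2}3H(s_0)\ge cg^2\log T.$$
This holds for every $s\in(S,\Omega]$. Inserting it in (14) proves a).

*Scalar blocks:* For b), we need the same bound using resolved factors only. Let $a_{k,b}$ denote coordinate $b$ of $a_k$. Since $s\|\hat a_k-a_k\|\le C\tau^7\le s_0$, every pair with $|sa_{k,b}|\le s_0$ belongs to $\mathcal K(s)$.

For $\varrho\in(0,s_0]$, apply (16) to the scalar $s/\varrho\ge1$ in block $b$. This gives a $k$ with
$$g\varrho\le|sa_{k,b}|\le\varrho,$$
and hence $(b,k)\in\mathcal K(s)$. For a jump of size $x\neq0$, the choice $\varrho=\min(s_0,1/|x|)$ yields
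$$\sum_{k:(b,k)\in\mathcal K(s)}\big(1-\cos(sa_{k,b}x)\big)\ge\frac{g^2}3\min(1,s_0^2x^2).$$
For the Gaussian part, the choice $\varrho=s_0$ yields $\sum_{k:(b,k)\in\mathcal K(s)}(sa_{k,b})^2\ge g^2s_0^2$. By (17) and (19),
$$-\log|P(s)|\ge\frac{g^2}3H(s_0)\ge cg^2\log T.$$
Claim b) follows from (11) and (13). ∎

*Discussion:* The function $H$ is a classical tool for Lévy processes [17]. It is also classical that geometrically weighted sums of independent variables tend to have regular laws [20]. In deconvolution, polynomial rates under very smooth errors are obtained by assuming that the signal is comparably smooth [10]. In Theorem 2 this comparability is a consequence of the closed loop, with constants that do not depend on the noise law. The theorem thus covers, for instance, compound Poisson disturbances observed through Gaussian sensor noise.

In case b), the designer need not know whether the noise is infinitely divisible. The bound $\hat\epsilon$ is valid either way, and it is polynomially small when the noise is infinitely divisible and $g>0$. For vector blocks, using $\epsilon_T$ as a certificate requires infinite divisibility and a lower bound on $g$ as prior knowledge.

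## 6 Predictive Control

We now convert the band into constraint tightenings. An admissible controller is deployed in a new run, independent of the data. The initial state has a known mean $\mu$, with $\mathbb E\|x_0-\mu\|^2\le m^2$. The sequence $\nu$ may depend on the data but not on the new measurements. By linearity,
$$h_j^\top\begin{bmatrix}x_t\\u_t\end{bmatrix}=\bar z_{j,t}(\vartheta)+Z_{j,t}.$$
Here $\bar z_{j,t}$ is the noise-free response to $\mu$ and $\nu$, and $Z_{j,t}$ does not depend on $\nu$.

Let $q_{j,t}(p)$ be the lower $p$-quantile of $Z_{j,t}$ given the data, with $q_{j,t}(p)=\infty$ for $p\ge1$. Then (3) holds exactly when $\bar z_{j,t}(\vartheta)\le1-q_{j,t}(p_j)$. Thus $q_{j,t}(p_j)$ is the smallest safe tightening.

The variable $Z_{j,t}$ differs from a stationary error with distribution function $F_j$ by the response to $x_0-\mu$ and by the terms $k\ge t$ of (4). Admissibility gives a constant $C_2$, computable from the prior information, such that this difference has second moment at most $C_2\lambda^{2t}$ and $\mathbb EZ_{j,t}^2\le C_2$. Set $\epsilon_{j,t}=\hat\epsilon_j+(C_2\lambda^{2t})^{1/3}$ and
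$$c_{j,t}=\min\left\{\sqrt{\frac{C_2}{1-p_j}},\ \ \epsilon_{j,t}+\inf\{x:\hat F_j(x)\ge p_j+\epsilon_{j,t}\}\right\}.\tag{20}$$

**Theorem 3.** Let Assumptions 1 and 2 hold and let $T\ge T_0$. On $\mathcal E$, for every admissible controller and all $j,t$,
$$q_{j,t}(p_j)\le c_{j,t}\le q_{j,t}(p_j+2\epsilon_{j,t})+2\epsilon_{j,t}.\tag{21}$$
Consequently, suppose that $\nu$ is computed from the data and satisfies
$$\bar z_{j,t}(\vartheta')\le1-c_{j,t}\qquad\text{for all }j,\ t\text{ and }\vartheta'\in\Theta_\delta.\tag{22}$$
Then, conditionally on the data, the chance constraints (3) hold at all times.

*Proof.* By Chebyshev's inequality, the difference described above exceeds $(C_2\lambda^{2t})^{1/3}$ in modulus with probability at most $(C_2\lambda^{2t})^{1/3}$. By Theorem 1, $\hat F_j$ is therefore an $\epsilon_{j,t}$-band for the distribution function of $Z_{j,t}$.

If $\hat F_j(x)\ge p_j+\epsilon_{j,t}$, the upper inequality in (5) gives $x+\epsilon_{j,t}\ge q_{j,t}(p_j)$. The first entry in (20) is also at least $q_{j,t}(p_j)$, by Chebyshev's inequality. This proves the left side of (21).

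If $p_j+2\epsilon_{j,t}<1$, evaluate the lower inequality in (5) at $x=q_{j,t}(p_j+2\epsilon_{j,t})+\epsilon_{j,t}$. It gives $\hat F_j(x)\ge p_j+\epsilon_{j,t}$, which proves the right side. The last claim follows from $\vartheta\in\Theta_\delta$. ∎

*Discussion:* The predictive controller of [1] generates a sequence of the required kind. It takes an ellipsoid $\Theta_\delta$ and tightenings $c_{j,t}$. Suppose that its contraction and terminal conditions [1, Assumptions 2 and 3] hold and that its first optimization problem is feasible. Then all later problems are feasible, their solutions do not depend on the new measurements, and (22) holds [1, Propositions 3 and 5, Theorem 2]. These parts of the analysis in [1] are deterministic and do not depend on how $c_{j,t}$ was obtained.

Using (20) therefore leaves the online second-order cone program unchanged, while removing the Gaussian assumption and the asymptotic approximation. Under the conditions of Theorem 2b),
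$$\epsilon_{j,t}\le CT^{-cg^2}\log T+C\lambda^{2t/3}.$$
For $g>0$, the tightening is then polynomially close to the smallest safe one, in the sense of (21), after $O(\log T)$ steps. During the initial transient it is safe but may be conservative.

## 7 Case Study: Limits of Learning in a Scalar Loop

Consider the known plant and controller
$$x_{t+1}=\tfrac12x_t+u_t+w_t,\qquad y_t=x_t+v_t,\qquad u_t=-\kappa y_{t-1},\qquad 0\le\kappa\le\tfrac1{16}.\tag{23}$$
The constraint is on $x_t$, the noises $w_t$ and $v_t$ are independent, and $m=2$. Assumption 2 holds by Remark 1, with $\Theta$ a single point. The stationary error is
$$Z=\sum_{k\ge0}\alpha_k(w_{-k-1}-\kappa v_{-k-2}),\qquad\alpha_0=1,\quad\alpha_1=\tfrac12,\quad\alpha_{k+1}=\tfrac12\alpha_k-\kappa\alpha_{k-1}.$$
Induction gives $\alpha_{k+1}/\alpha_k\in[\frac14,\frac12]$. Hence $\sum_k\alpha_k^2\le\frac43$, and (15) gives $g=\kappa$. For infinitely divisible noise, Theorem 2 yields accuracy $CT^{-c\kappa^2}\log T$, with constants independent of $\kappa$.

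**Theorem 4.** Let the data be generated by the plant in (23) from $x_0=0$, under any causal and possibly randomized input.

a) There are absolute constants $c,T_1>0$ with the following property. Let $T\ge T_1$ and $v_t\sim\mathcal N(0,1)$. Suppose that an estimator returns an $\epsilon$-band for $F$ with probability at least $2/3$, for every infinitely divisible disturbance law satisfying Assumption 1. Then
$$\epsilon\ge c\,T^{-22\kappa^2}/\log T.$$

b) There are two noise laws satisfying Assumption 1 under which the data have the same law for every $T$, but the distribution functions $F$ differ.

*Proof.* Choose a real even Schwartz function $\varphi$ whose Fourier transform vanishes on $[-1,1]$ but not at $2$. Let $X^0$ and $X^1$ be compound Poisson variables with Lévy densities $|\varphi|$ and $|\varphi|+\varphi$. They are symmetric and have all moments. By (17), their characteristic functions $\phi^0,\phi^1$ agree on $[-1,1]$, differ at $2$, and satisfy $\phi^\iota(s)\ge\exp(-Cs^2)$.

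The data are a function of the input randomization and of the uncontrolled outputs
$$y_t^\circ=v_t+\sum_{k=0}^{t-1}2^{-k}w_{t-1-k}.$$
It suffices to compare the laws of $y^\circ$.

*Part a), closeness of the data:* Let $\sigma=2\sqrt{\log T}$, and let $w_t$ have the law of $X^\iota/\sigma$, for $\iota\in\{0,1\}$. Assumption 1 holds for large $T$.

Change the law of one $w_t$ at a time, conditioning on the others. This sample shifts a standard Gaussian vector by $\gamma w_t$, for a fixed vector $\gamma$ with $1\le\|\gamma\|^2\le\frac43$. The total variation distance is therefore that between the two laws of $\|\gamma\|X^\iota/\sigma+\mathcal N(0,1)$.

Their characteristic functions lie in $[0,e^{-s^2/2}]$ and agree for $s^2\le3\log T$. By Plancherel's theorem, their densities are within $T^{-3/2}$ in $L^2$. The Cauchy-Schwarz inequality on $[-D,D]$ and Chebyshev's inequality outside it bound the $L^1$ distance by
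$$\sqrt{2D}\,T^{-3/2}+CD^{-2}.$$
For $D=T^{3/5}$, this is at most $CT^{-6/5}$. After $T$ changes, the total variation distance between the data laws is at most $CT^{-1/5}<1/3$. Hence some output of the estimator is an $\epsilon$-band for both distribution functions $F^0$ and $F^1$.

*Part a), separation of the targets:* At $s=2\sigma$,
$$\phi_Z^\iota(s)=\exp\Big(-2\kappa^2\sigma^2\sum_k\alpha_k^2\Big)\,\phi^\iota(2)\prod_{k\ge1}\phi^\iota(2\alpha_k).$$
Since $2\alpha_k\le1$ for $k\ge1$, the last product does not depend on $\iota$. It is bounded below by an absolute constant. Thus
$$|\phi_Z^0(2\sigma)-\phi_Z^1(2\sigma)|\ge cT^{-11\kappa^2}.$$
On the other hand, a common $\epsilon$-band implies
$$|F^0(x)-F^1(x)|\le2\epsilon+\sum_{\iota=0}^1\big(F^\iota(x+2\epsilon)-F^\iota(x)\big).$$
We may assume $0<\epsilon\le1$. Integrate this over $|x|\le\epsilon^{-1/2}$, and use Chebyshev's inequality elsewhere. This gives $\|F^0-F^1\|_{L^1}\le C\sqrt\epsilon$. Since $|\phi_Z^0(s)-\phi_Z^1(s)|\le s\|F^0-F^1\|_{L^1}$, we conclude that $cT^{-11\kappa^2}\le C\sqrt{\epsilon\log T}$. This proves a).

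*Part b):* Let $w_t$ have the law of $X^\iota$, and let $v_t$ have density proportional to $(\sin(x/12)/x)^6$. This density has a finite fourth moment. Its characteristic function $\phi_v$ is a B-spline, positive on $(-\frac12,\frac12)$ and zero elsewhere. The characteristic function of $y^\circ$ at a finitely supported sequence $f$ is
$$\prod_{t\geq0}\phi_v(f_t)\ \prod_{t\geq0}\phi^\iota\Big(\sum_{k\ge0}2^{-k}f_{t+1+k}\Big).$$
It vanishes unless all $|f_t|<\frac12$. In that case every argument of $\phi^\iota$ lies in $[-1,1]$. So the law of the data does not depend on $\iota$.

However,
$$\phi_Z^\iota(2)=\phi^\iota(2)\prod_{k\ge1}\phi^0(2\alpha_k)\prod_{k\ge0}\phi_v(2\kappa\alpha_k)$$
does depend on $\iota$, because both products are positive. Scaling $w_t$ and $v_t$ by a common small factor meets the moment bound and preserves both conclusions. ∎

*Discussion:* The proof follows the classical two-point method with high-frequency perturbations [8]. For the loop (23) and infinitely divisible noise, the best achievable accuracy at confidence $2/3$ lies between $cT^{-22\kappa^2}/\log T$ and $CT^{-c\kappa^2}\log T$. Without feedback, accuracy $\epsilon$ needs at least $\exp(c/\epsilon)$ samples. For each fixed $\kappa\in(0,\frac1{16}]$, polynomially many suffice, and the necessary degree is of order $\kappa^{-2}$. A low-gain tube controller injects little sensor noise, but it makes the risk harder to learn.

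## 8 Conclusion

For identifiable linear systems with i.i.d. zero-mean noise of bounded fourth moment, one stable input-output experiment suffices to certify chance constraints on unmeasured states under linear tube controllers. No Gaussian model and no noise samples are needed. If the noise is infinitely divisible and the gain index is positive, the stationary closed-loop distribution is learned at a polynomial rate, uniformly over the law. In the scalar example, the quadratic dependence of the exponent on the gain is optimal.

The numerical exponents and the threshold $T_0$ were chosen for short proofs and are far from practical values. Sharp constants, nonlinear tube controllers, and rates for laws whose characteristic functions have zeros are not treated here.

## Appendix A: Proof of Lemma 2

We may assume that $T$ is large, since otherwise the probability bound is void. The experiment's closed loop is Schur stable on the compact set $\Theta$, hence uniformly exponentially stable there. By Minkowski's inequality, $y_t$ and $u_t$ have fourth moments at most $C$. Also $\sum_k\|\Upsilon_k\|\le C$.

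*Parameters:* Write $y_t=\tilde y_t+\sum_{l\ge1}\Upsilon_l\nu_{t-l}$, where $\nu_t=0$ for $t<0$ and $\tilde y$ is independent of $\nu$. With $T_k=T-k+1$,
$$\hat\Upsilon_k-\Upsilon_k=\frac1{T_k}\sum_{t=0}^{T-k}\tilde y_{t+k}\nu_t^\top+\sum_{l\ge1}\Upsilon_l\,\frac1{T_k}\sum_{t=0}^{T-k}\big(\nu_{t+k-l}\nu_t^\top-\mathbf 1_{\{l=k\}}I\big).$$
In each sum over $t$, the summands are entrywise orthogonal in $L^2$ and have bounded second moments. Hence $\mathbb E\|\hat\Upsilon-\Upsilon(\vartheta)\|^2\le C/T=C\tau^{20}$. Except with probability $C\tau^4$, the true parameter therefore satisfies (9). Assumption 2a) then gives $\|\hat\vartheta-\vartheta\|\le2c_\Upsilon\tau^8$ for every solution of (9).

*Exact residuals:* Let $\Phi_T$ be defined like $\hat\Phi$, with $\mathbf r_t$ in place of $\hat{\mathbf r}_t$. Then $\nabla^l\Phi_T(f)$ is the average of $(\mathrm i\mathbf r_t)^{\otimes l}\exp(\mathrm if^\top\mathbf r_t)$.

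Multiply each summand by $\mathbf 1\{\|\mathbf r_t\|\le\tau^{-6}\}$. Except with probability $CT\tau^{24}=C\tau^4$, this changes none of them. For $l\le2$, it changes their means by at most $C\tau^{12}$. The truncated summands are bounded by $\tau^{-12}$, have variance at most $C$, and are $\tau^{-18}$-Lipschitz in $f$.

By (6), the time indices split into $4n+1$ subsequences of i.i.d. terms. Apply Bernstein's inequality to each subsequence and to the real and imaginary part of each entry. At a fixed $f$, a deviation larger than $\tau^6$ has probability at most
$$C\exp\Big(-\frac{cT\tau^{12}}{1+\tau^{-6}}\Big)\le C\exp(-c\tau^{-2}).$$
A net of mesh $\tau^{24}$ in the ball $\|f\|\le C/\tau$ has size polynomial in $1/\tau$. A union bound shows that, except with probability $C\tau^4$, we have $\|\nabla^l\Phi_T-\nabla^l\Phi\|\le C\tau^6$ on this ball for $l=0,1,2$.

*Estimated residuals:* Let $\mathbf y_t$ collect the inputs and outputs at times $t-2n,\dots,t+2n$. Both $\|\mathbf r_t\|$ and $\|\hat{\mathbf r}_t\|$ are at most $C\|\mathbf y_t\|$, and $\|\hat{\mathbf r}_t-\mathbf r_t\|\le C\tau^8\|\mathbf y_t\|$. By the mean value theorem, corresponding summands of $\nabla^l\hat\Phi(f)$ and $\nabla^l\Phi_T(f)$ differ by at most
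$$C\tau^8(1+\|f\|)(1+\|\mathbf y_t\|)^3.$$
By Markov's inequality, the average of $(1+\|\mathbf y_t\|)^3$ is at most $1/\tau$, except with probability $C\tau$. On that event, $\|\nabla^l\hat\Phi-\nabla^l\Phi_T\|\le C\tau^6$ on the same ball.

Finally, $\nabla^l\Phi$ is Lipschitz for $l\le2$, because third moments are bounded, and $\|(\hat J-J)\xi\|\le C\tau^7$. Let $\mathcal E$ be the intersection of the events above. The triangle inequality gives (10). None of these events depends on the choice of $\hat\vartheta$ or of the tube controller. ∎
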